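# The optimal radius of local stability conditions for the adaptive Kuramoto model

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase conditions certify the stability of an adaptive network one node and one edge at a time. We ask how much is gained if every node may inspect its whole neighborhood of radius $r$. We answer this for the adaptive Kuramoto model with identical edge parameters and arbitrary frequencies. For large $N$ and small $\delta$, the radius needed to certify all phase-locked states with stability margin $\delta$, on all graphs with $N$ nodes, is of order $\min\{N,N^{2/3}\delta^{-1/2}\}$. The lower bound holds for every local rule, and a test on principal submatrices attains it. At fixed small margin, the radius is of order $N^{1/2}$ on subgraphs of the cubic lattice, and it is bounded on subgraphs of the square lattice.

The upper bounds come from two local-to-global inequalities for Laplacians with weights of both signs. One of them also yields a mixed gain-phase theorem, for networks of stable scalar components, in which individual edges may violate the phase condition.

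**A connection that would destabilize a network on its own can be held in place by other connections far away. Conditions that examine edges one by one miss this effect, and the natural remedy is to examine larger neighborhoods. This paper determines, up to a constant factor, how large they have to be in the worst case for a standard model of adaptively coupled oscillators. We construct stable networks that no short-sighted test can safely accept, and we give a test showing that these examples are the worst possible. The governing quantity is an electrical conductance over long distances, which is why two-dimensional and three-dimensional lattices behave differently.**

## I. Introduction

In an adaptive network the couplings evolve together with the nodes [1]. The Jacobian of such a system is large and heterogeneous, so stability conditions that can be checked piece by piece are valuable. Kastendiek, Niehues, Delabays, Gross and Hellmann [2] derived conditions of this kind from the small phase and mixed gain-phase theorems [3, 4]. For the adaptive Kuramoto model, they showed that a phase-locked state is stable if the phase difference on every edge is below $\pi/4$.

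Ref. [2] describes this condition as exact for homogeneous parameters, by comparison with the necessary condition of Do et al. [5, 6]. That condition, however, only asks for a spanning tree of edges below $\pi/4$. The two agree on trees and differ on graphs with cycles. The exact criterion is the positivity of a Laplacian with weights of both signs [7].

Signed Laplacians have been characterized through effective resistances and Kron reduction [8–10], which involve the entire network. Their principal minors give necessary conditions on every length scale [5]. Recent work extends phase conditions to general Laplacians [11] and identifies the cycle contribution that decentralized criteria neglect in lossless power grids [12]. Peng and Liu [13] study the conservatism forced by missing information, for reports such as Laplacian spectra and passivity indices. To our knowledge, the distance over which a stability condition has to collect information has not been determined.

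We determine it for the adaptive Kuramoto model with identical edge parameters. For large $N$ and small margin $\delta$, the worst-case radius is as follows (Theorem 7).

| Graphs with $N$ nodes | Radius needed to certify all states of margin $\delta$ |
|---|---|
| all connected simple graphs | $\Theta(\min\{N,N^{2/3}\delta^{-1/2}\})$ |
| subgraphs of $\mathbb Z^3$ | $\Theta(N^{1/2})$ at fixed $\delta$ |
| subgraphs of $\mathbb Z^2$ | between $e^{\Omega(1/\delta)}$ and $e^{O(1/\delta^2)}$ as $N\to\infty$ |

On general graphs, therefore, no refinement of the conditions of Ref. [2] with bounded radius is exact, even up to a small fixed margin. At the radii in the table, the necessary conditions of Ref. [5] become sufficient once they are imposed with a margin.

Several ingredients are classical. Indistinguishable neighborhoods are the standard source of lower bounds in distributed computing [14]. Quadratic partitions of unity come from the localization formula for Schrödinger operators [15], and modulated waves are familiar test functions for Dirichlet forms [16]. Our examples use the long-wave instability of twisted states [17] and flows generated by Pólya's urn [18].

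Section II explains the exponents informally, and Section III contains the definitions. Section IV proves the local-to-global inequalities. Section V constructs the examples and proves the main theorem. Two computations are deferred to the appendices.

All graphs are finite, simple and connected, with $N\ge2$ nodes, $L$ edges and incidence matrix $\boldsymbol B$. For an edge $l=(n,m)$ we write $\nabla_l u=u_n-u_m$. The set of nodes within graph distance $r$ of $n$ is the ball $V_r(n)$. Radii are integers.

## II. Local conditions and long cycles: High-level sketch

This section gives intuition only, and the proofs do not depend on it.

For the purpose of stability, an edge with phase difference $\Delta$ acts as a resistor of conductance $\cos2\Delta$. Take a triangle with phases $-25^\circ,0^\circ,25^\circ$. One edge exceeds $\pi/4$ and has conductance $\cos100^\circ\approx-0.17$. The other two form a bypass of conductance $\frac12\cos50^\circ\approx0.32$. The sum is positive, so the state is stable. If the bypass is cut, it becomes unstable.

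Now make the bypass long. A node near the negative edge cannot see whether the bypass has been cut far away. A node near the cut cannot see that anything depends on it. A chain of $M$ layers with $N/M$ nodes each, in which consecutive layers are completely connected, has conductance about $N^2/M^3$. It can support a negative edge of fixed strength up to $M\approx N^{2/3}$.

To keep a margin $\delta$, a barely negative edge needs a bypass of conductance about $\delta$. A twisted chain of $\delta^{-1/2}$ oscillators spreads its unstable mode over many edges and needs only about $\delta^{3/2}$. Setting $N^2/M^3\approx\delta^{3/2}$ gives $M\approx N^{2/3}\delta^{-1/2}$.

To show that nothing worse can happen, we must turn a global unstable perturbation $u$ into local ones. Cutting it off directly fails, because $u$ can be large where its differences are small. We therefore first wind the values of $u$ around a bounded curve in the complex plane. This nearly preserves the size of the differences and makes the cut cheap.

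## III. Margins and Local Conditions

### A. Signed Laplacians

Give each edge a real weight $w_l$ and a reference conductance $k_l>0$ with $|w_l|\le k_l$. For $u\in\mathbb C^N$ let

$$Q(u)=\sum_l w_l|\nabla_lu|^2,\qquad E(u)=\sum_l k_l|\nabla_lu|^2 .$$

*Margin:* The margin $\mu$ is the minimum of $Q(u)/E(u)$ over nonconstant $u$. Real and complex vectors give the same value.

*Local margin:* A vector is *$r$-local* if it vanishes outside some ball $V_r(n)$. The local margin $\mu_r$ is the minimum of $Q/E$ over nonconstant $r$-local vectors. It is determined by the principal submatrices of the two Laplacians on balls, and $-1\le\mu\le\mu_r\le1$.

*Escape conductance:* For $r\ge1$ let

$$\kappa_r=\max_l\ \min_h\ E(h)/k_l,$$

where $h\in[0,1]^N$ ranges over the $r$-local vectors that equal $1$ at both ends of $l$. This measures the effective conductance from an edge to the outside of a ball around it.

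*Effective resistance:* For unit conductances, the resistance $\mathcal R$ between nodes $p$ and $q$ is the least constant with $|u_p-u_q|^2\le\mathcal R\,E(u)$ for all $u$. Resistances add in series. By the Cauchy–Schwarz inequality, $\mathcal R$ is at most the sum of the squared edge currents of any unit flow from $p$ to $q$.

### B. The adaptive Kuramoto model

On a graph $\mathcal G$, with the same $c>0$ on all edges, the model is

$$\dot x_n=\psi_n-\sum_{m\sim n}A_{nm}\sin(x_n-x_m),\qquad \dot A_{nm}=\cos(x_n-x_m)-cA_{nm}.$$

Write $\Delta_l=\nabla_lx$. A phase vector $x$ is stationary exactly when $A_l=c^{-1}\cos\Delta_l$ and $\psi_n=(2c)^{-1}\sum_{m\sim n}\sin2(x_n-x_m)$. Every phase-locked solution has this form in a rotating frame, so we call the pair $(\mathcal G,x)$ a *state*.

A state is *stable* if all eigenvalues of its Jacobian have negative real part, apart from a simple zero due to rotation. It is *unstable* if some eigenvalue has positive real part. Its margin is the number $\mu$ obtained from

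$$w_l=\cos2\Delta_l,\qquad k_l=1 .$$

The following reduction is known [7]. We include its short proof.

**Lemma 1.** *A state is stable if and only if $\mu>0$. It is unstable if and only if $\mu<0$.*

*Proof.* Perturbations $u$ of the phases and $\xi$ of the couplings obey

$$\dot u=-c^{-1}\boldsymbol B\,\mathrm{diag}(\cos^2\Delta_l)\boldsymbol B^\top u-\boldsymbol B\,\mathrm{diag}(\sin\Delta_l)\,\xi,\qquad \dot\xi=-\mathrm{diag}(\sin\Delta_l)\boldsymbol B^\top u-c\,\xi .$$

The Jacobian is symmetric, and its negative has the quadratic form

$$c^{-1}Q(u)+c\sum_l\big(\xi_l+c^{-1}\sin\Delta_l\,\nabla_lu\big)^2 .$$

The claim follows from Sylvester's law of inertia. ∎

The condition of Ref. [2] makes every $w_l$ positive. The margin measures robustness: if $\mu\ge\delta$, then every state on $\mathcal G$ whose phase differences deviate by less than $\delta/2$ is also stable.

### C. Local conditions

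The *$r$-view* of a node $n$ consists of all edges with an end in $V_r(n)$, together with the labels and phases of their ends. It determines the couplings on these edges and the frequencies in $V_r(n)$.

A *local condition of radius $r$* is any rule by which each node accepts or rejects on the basis of its own label and its $r$-view. It *certifies* a state if all nodes accept. We put no restriction on the form or the computational cost of the rule.

For a class of graphs, let $r_*(N,\delta)$ be the least radius of a local condition with the following two properties on the $N$-node graphs of the class:

1. Every certified state is stable.
2. Every state with $\mu\ge\delta$ is certified.

The rule may depend on the class, on $N$ and on $\delta$. The radius $r_*$ is nonincreasing in $\delta$, and $r_*\le N$.

## IV. Stability of Adaptive Networks from Neighborhoods

In this section the weights are arbitrary. We bound the gap between $\mu_r$ and $\mu$, and then apply the bound to feedback systems.

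### A. Localizing a perturbation

**Lemma 2.** *Suppose that for every real $u$ with $E(u)=1$ there are $r$-local complex vectors $y^1,\dots,y^J$ with*

$$\sum_lk_l\,\Big|\sum_j|\nabla_ly^j|^2-(\nabla_lu)^2\Big|\le\varepsilon.\tag{1}$$

*Then $\mu\ge\mu_r-2\varepsilon$.*

*Proof.* Each $y^j$ satisfies $\sum_l(w_l-\mu_rk_l)|\nabla_ly^j|^2\ge0$. Sum over $j$ and use $|w_l-\mu_rk_l|\le2k_l$. This gives $Q(u)-\mu_r\ge-2\varepsilon$. ∎

We call $h^1,\dots,h^J\in[0,1]^N$ a *cover* if at every node at least one $h^j$ equals $1$.

**Lemma 3.** *Given a cover, define node by node*

$$\chi^j=\sin\frac{\pi h^j}{2}\prod_{i<j}\cos\frac{\pi h^i}{2}\ \ge0 .$$

*Then $\chi^j$ vanishes wherever $h^j=0$, and wherever $h^i=1$ for some $i<j$. Moreover, $\sum_j(\chi^j_n)^2=1$ at every node. For every edge $l$ and all $a_1\ge\dots\ge a_J\ge0$,*

$$\sum_ja_j(\nabla_l\chi^j)^2\le\frac{\pi^2}{4}\sum_ja_j(\nabla_lh^j)^2.\tag{2}$$

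*Proof.* The vanishing is immediate. Put $\eta^j=\pi h^j/2$. For $J'\le J$, the vector $(\chi^1,\dots,\chi^{J'},\prod_{i\le J'}\cos\eta^i)$ is the point of the unit sphere with spherical angles $\eta^1,\dots,\eta^{J'}$. For $J'=J$ its last entry is zero, which gives the normalization.

The line element in these coordinates is $\sum_j\big(\prod_{i<j}\cos^2\eta^i\big)(d\eta^j)^2$, so the map from angles to points is $1$-Lipschitz. Hence $\sum_{j\le J'}(\nabla_l\chi^j)^2\le\sum_{j\le J'}(\nabla_l\eta^j)^2$. Multiply by $a_{J'}-a_{J'+1}$, with $a_{J+1}=0$, and sum over $J'$. ∎

For an edge $l=(n,m)$, the normalization implies

$$\sum_j\chi^j_n\chi^j_m=1-\tfrac12\sum_j(\nabla_l\chi^j)^2.\tag{3}$$

### B. From local to global margins

**Theorem 4 (Conductance bound).** *For all weights $|w_l|\le k_l$ and all $r\ge1$,*

$$\mu_r-2\sqrt{\kappa_r}\le\mu\le\mu_r .$$

*Remark:* Both $\mu_r$ and $\kappa_r$ are computed from balls. Neither the size of the network nor the number of negative edges appears.

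*Proof.* If $\kappa_r\ge1$ there is nothing to prove. Otherwise fix $\kappa\in(\kappa_r,1)$ and a real $u$ with $E(u)=1$.

Order the edges $l_1,\dots,l_L$ so that the differences $g_j=|\nabla_{l_j}u|$ are nonincreasing. Choose $r$-local vectors $h^j\in[0,1]^N$ that equal $1$ at both ends of $l_j$ and have $E(h^j)\le\kappa k_{l_j}$. They form a cover. With $\chi^j$ from Lemma 3, set

$$R_j=\frac{g_j}{2\kappa^{1/4}},\qquad y^j_n=R_j\,\chi^j_n\,e^{iu_n/R_j},$$

where $y^j=0$ if $g_j=0$. Each $y^j$ is $r$-local.

Fix an edge $l=(n,m)$ and put $g=|\nabla_lu|$. We claim that

$$\Big|\sum_j|\nabla_ly^j|^2-g^2\Big|\le\sum_jR_j^2(\nabla_l\chi^j)^2+\frac{\sqrt\kappa}{3}\,g^2.\tag{4}$$

For $g=0$ this holds with equality, so let $g>0$. If $l_j$ comes after $l$ in the ordering, then $\chi^j$ vanishes at both $n$ and $m$. All remaining indices have $g_j\ge g$, that is, $g^2\le4\sqrt\kappa\,R_j^2$. For them,

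$$|\nabla_ly^j|^2=R_j^2(\nabla_l\chi^j)^2+\chi^j_n\chi^j_m\,(g^2-e_j),\qquad e_j=g^2-2R_j^2\Big(1-\cos\frac g{R_j}\Big).$$

Taylor's inequalities for the cosine give $0\le e_j\le g^4/(12R_j^2)\le\sqrt\kappa\,g^2/3$. Summing over these indices and using (3),

$$\sum_j|\nabla_ly^j|^2-g^2=\sum_j\Big(R_j^2-\frac{g^2}{2}\Big)(\nabla_l\chi^j)^2-\sum_j\chi^j_n\chi^j_m\,e_j .$$

Since $|R_j^2-g^2/2|\le R_j^2$ and $\sum_j\chi^j_n\chi^j_m\le1$, this proves (4).

Multiply (4) by $k_l$ and sum over the edges. The $R_j$ are nonincreasing, so (2) applies with $a_j=R_j^2$. Using $\sum_jk_{l_j}g_j^2=1$, the left side of (1) is at most

$$\frac{\pi^2}{4}\sum_jR_j^2E(h^j)+\frac{\sqrt\kappa}{3}\le\Big(\frac{\pi^2}{16}+\frac13\Big)\sqrt\kappa\le\sqrt\kappa .$$

Apply Lemma 2 and let $\kappa$ decrease to $\kappa_r$. ∎

A circle shortens large differences the most. To reach the optimal dependence on the margin, we use a curve that runs straight across them.

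**Theorem 5 (Size bound).** *If $k_l=1$ and $|w_l|\le1$ on all edges, then for all $r\ge1$,*

$$\mu\ge\mu_r-6000\,N^{4/3}/r^2 .$$

*Proof.* Put $\tau=N^{4/3}/r^2$. If $r^3<27N$, then $6000\tau>2$ and the claim is trivial. Otherwise Lemma 10 in Appendix A provides a cover by $r$-local vectors with $\sum_jE(h^j)\le3^9\tau^{3/2}$. By (2), the associated $\chi^j$ satisfy

$$\sum_jE(\chi^j)\le\frac{\pi^2}{4}\,3^9\,\tau^{3/2}.\tag{5}$$

Fix a real $u$ with $E(u)=1$ and a number $R>0$. Call an edge *long* if $|\nabla_lu|>1/R$. Let $U\subset\mathbb R$ be the union of the intervals between $u_n$ and $u_m$ over all long edges $(n,m)$. Its measure is at most $R\sum_l(\nabla_lu)^2=R$. Define

$$\vartheta(t)=\frac1R\int_0^t\mathbf 1_{\mathbb R\setminus U}(s)\,ds,\qquad \Gamma(t)=-iRe^{i\vartheta(t)}+\int_0^t\mathbf 1_U(s)\,e^{i\vartheta(s)}\,ds .$$

Then $|\Gamma|\le2R$, and $\Gamma'=e^{i\vartheta}$ except at finitely many points.

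Set $z_n=\Gamma(u_n)$. If an edge spans an interval $I$ of length $g=|\nabla_lu|$, then

$$|\nabla_lz|^2=\int_I\int_I\cos\big(\vartheta(s)-\vartheta(t)\big)\,ds\,dt .$$

For a long edge, $\vartheta$ is constant on $I$ and the integral equals $g^2$. For any other edge, $|\vartheta(s)-\vartheta(t)|\le|s-t|/R$ shows that it is at least $g^2-g^4/(12R^2)$, and $g\le1/R$. In both cases,

$$0\le(\nabla_lu)^2-|\nabla_lz|^2\le\frac{(\nabla_lu)^2}{12R^4}.\tag{6}$$

The vectors $y^j_n=\chi^j_nz_n$ are $r$-local. By (3),

$$\sum_j|\nabla_ly^j|^2=|\nabla_lz|^2+\mathrm{Re}(z_n\overline{z_m})\sum_j(\nabla_l\chi^j)^2 .$$

Together with (5) and (6), this gives (1) with

$$\varepsilon=\frac1{12R^4}+\pi^2\,3^9\,\tau^{3/2}R^2 .$$

For $R^{-2}=108\sqrt\tau$ we get $\varepsilon\le(972+1800)\tau<3000\tau$. Lemma 2 completes the proof. ∎

### C. A mixed gain-phase theorem for neighborhoods

Theorem 4 can replace the edge-wise phase condition in the feedback formulation of Ref. [2]. Let $\mathcal{RH}_\infty$ denote the proper, stable, real-rational transfer functions.

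**Proposition 6.** *Let $T_n,T_l\in\mathcal{RH}_\infty$ be scalar node and edge transfer functions. Put $\boldsymbol H=\mathrm{diag}(T_n)$ and $\boldsymbol G=\boldsymbol B\,\mathrm{diag}(T_l)\boldsymbol B^\top$. Their negative feedback loop is stable if, at each $\omega\in[0,\infty]$, one of the following holds.*

*i) $\|\boldsymbol B\|^2\max_n|T_n(i\omega)|\max_l|T_l(i\omega)|<1$.*

*ii) There is an angle $\gamma$ with $\mathrm{Re}\,(e^{i\gamma}T_n(i\omega))>0$ for all $n$, such that the weights $w_l=\mathrm{Re}\,(e^{-i\gamma}T_l(i\omega))$ are all nonnegative, or satisfy $\mu_r\ge2\sqrt{\kappa_r}$ for some $r\ge1$ and some positive $k_l\ge|w_l|$.*

*Remark:* Nonnegative weights correspond to the edge-wise condition. The last alternative permits edges whose phases lie outside the common half-plane.

*Proof.* Let $t\in[0,1]$ and suppose that $(\boldsymbol I+t\boldsymbol H\boldsymbol G)z=0$ at $i\omega$. In case i), $z=0$ because $\|\boldsymbol H\boldsymbol G\|<1$. In case ii), multiply by $e^{-i\gamma}z^\dagger\boldsymbol H^{-1}$ and take real parts:

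$$\sum_n\mathrm{Re}\big(e^{-i\gamma}/T_n\big)|z_n|^2+t\,Q(z)=0 .$$

The coefficients in the first sum are positive. Also $Q(z)\ge0$, either directly or by Theorem 4. So again $z=0$.

By conjugation symmetry, $\det(\boldsymbol I+t\boldsymbol H\boldsymbol G)$ has no zero on the extended imaginary axis for any $t\in[0,1]$. By the argument principle, its number of zeros in the right half-plane is the same as at $t=0$, namely none. Hence $(\boldsymbol I+\boldsymbol H\boldsymbol G)^{-1}$ is proper and stable, and so are the other closed-loop transfer matrices. ∎

## V. The Optimal Radius for Kuramoto-type Systems

We return to the model of Section III B and state the main result.

**Theorem 7 (Optimal radius).** *Consider the adaptive Kuramoto model with the same $c>0$ on all edges. Let $0<\delta\le10^{-3}$ and $N\ge10^5$.*

*i) For the class of all connected simple graphs,*

$$\tfrac1{50}\min\{N,\,N^{2/3}\delta^{-1/2}\}\le r_*(N,\delta)\le80\min\{N,\,N^{2/3}\delta^{-1/2}\}.$$

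*ii) For the connected subgraphs of $\mathbb Z^3$, and also for all connected graphs with at most $3N$ edges,*

$$\tfrac13\sqrt N\le r_*(N,\delta)\le4\sqrt N/\delta .$$

*iii) For the connected subgraphs of $\mathbb Z^2$, we have $r_*(N,\delta)\le e^{C/\delta^2}$ with an absolute constant $C$. If $N\ge4e^{1/(20\delta)}$, then also $r_*(N,\delta)\ge\lfloor e^{1/(40\delta)}\rfloor$.*

*Remark:* Subgraphs need not be induced, and distances are measured within the subgraph. The constants have not been optimized.

The proof occupies the next three subsections.

### A. A local condition that attains the upper bounds

Let node $n$ accept if $Q(u)\ge\delta E(u)$ for all $u$ supported in $V_r(n)$. This is a semidefiniteness test on one principal submatrix, and it depends only on the $r$-view. It certifies a state exactly when $\mu_r\ge\delta$, so it certifies every state with $\mu\ge\delta$. By Lemma 1, it certifies only stable states once $r$ guarantees $\mu_r-\mu<\delta$.

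*All graphs:* By Theorem 5, the radius $r=\lfloor80N^{2/3}\delta^{-1/2}\rfloor$ suffices. So does $r=N$.

*At most $3N$ edges:* This case includes the subgraphs of $\mathbb Z^3$. For an edge $l$, take $h=\max\{0,1-t/r\}$, where $t$ is the distance to the nearer end of $l$. This shows $\kappa_r\le L/r^2\le3N/r^2$. By Theorem 4, $r=\lfloor4\sqrt N/\delta\rfloor$ suffices.

*Subgraphs of $\mathbb Z^2$:* Let $r\ge2$, and let $t$ be the distance to one end of $l$. Take $h=1$ for $t\le1$ and $h=\max\{0,1-\ln t/\ln r\}$ otherwise. An edge from distance $t\ge1$ to distance $t+1$ has $|\nabla h|\le1/(t\ln r)$.

The nodes with $t<2^{j+1}$ lie in a square of at most $16\cdot4^j$ lattice points, so they meet at most $64\cdot4^j$ edges. Each range $2^j\le t<2^{j+1}$ therefore contributes at most $64/\ln^2r$ to $E(h)$. Hence

$$\kappa_r\le64\,(1+\log_2r)/\ln^2r .$$

By Theorem 4, a radius of at most $e^{C/\delta^2}$ suffices.

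### B. Three states that cannot be told apart

A *$(\delta,K)$-motif* is a connected graph $\mathcal F$ with phases and two terminals $a,b$ of phase $0$, such that its form $Q_{\mathcal F}$ takes a negative value, while

$$Q_{\mathcal F}(u)-\delta E_{\mathcal F}(u)\ge-K(u_a-u_b)^2\quad\text{for all real }u.\tag{7}$$

A motif is unstable in isolation, and $K$ measures the bypass that it needs.

**Lemma 8.** *Let $0<\delta\le10^{-3}$. A path of three edges, with its ends as terminals, can be made into a $(\delta,4\delta)$-motif. There is also a $(\delta,100\delta^{3/2})$-motif with at most $\delta^{-1/2}$ nodes.*

The proof is in Appendix B.

A *cable* is a connected graph $\mathcal H$ with two nodes $p,q$ at distance $M\ge1$ and effective resistance $\mathcal R$. Given a motif, a cable and a number of nodes $N\ge2|\mathcal H|+|\mathcal F|$, build a state $(\mathcal G,x)$ as follows.

1. Take two copies $\mathcal H,\mathcal H'$ of the cable. Identify the terminal $a$ with $p$, and $b$ with $p'$.
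2. Join $q$ to $q'$ by a path of three edges. Call its middle edge $l^*$.
3. Attach a pendant path at $q$ to bring the number of nodes to $N$.
4. Give phase $0$ to all nodes outside the motif.

Let $\mathcal G^-$ be $\mathcal G$ without $l^*$. It is still connected.

**Proposition 9.** *Suppose that $\delta\le\frac12$ and*

$$K(2\mathcal R+3)\le\tfrac12.\tag{8}$$

*Then $(\mathcal G,x)$ and $(\mathcal G^-,0)$ have margin at least $\delta$, and $(\mathcal G^-,x)$ is unstable. A local condition of radius $r\le M/2$ that certifies the first two states also certifies the third. Hence $r_*(N,\delta)\ge(M+1)/2$ for every class containing $\mathcal G$ and $\mathcal G^-$.*

*Proof.* The edges of $\mathcal G$ outside the motif have weight $1$, and they connect $a$ to $b$ with resistance $2\mathcal R+3$. By (7) and (8),

$$Q(u)-\delta E(u)\ge\Big(\frac{1-\delta}{2\mathcal R+3}-K\Big)(u_a-u_b)^2\ge0 .$$

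The synchronous state $(\mathcal G^-,0)$ has margin $1$.

In $\mathcal G^-$, the edges outside the motif form two components, one containing $a$ and the other $b$. Take $u$ with $Q_{\mathcal F}(u)<0$ and extend it by a constant on each component. Then $Q(u)<0$ on $\mathcal G^-$, so $(\mathcal G^-,x)$ is unstable.

Now consider a node $n$ in this unstable state. If $V_r(n)$ contains no end of $l^*$, then $n$ has the same view as in $(\mathcal G,x)$. Otherwise every node in its view lies within distance $2r+1\le M+1$ of an end of $l^*$. All nodes of nonzero phase are at distance at least $M+2$ from both ends, so $n$ has the same view as in $(\mathcal G^-,0)$. In either case $n$ accepts. ∎

### C. The choice of the cable

*All graphs:* Since $r_*$ is nonincreasing in $\delta$ and $N^{-2/3}\le10^{-3}$, we may assume $\delta\ge N^{-2/3}$. Use the second motif of Lemma 8, and put

$$M=\lfloor N^{2/3}\delta^{-1/2}/25\rfloor,\qquad W=\lceil30\,\delta^{3/4}M^{1/2}\rceil .$$

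The cable consists of $p$, then $M-1$ layers of $W$ nodes, then $q$, with consecutive layers completely connected. The uniform flow gives $\mathcal R\le2+M/W^2$. Therefore

$$K(2\mathcal R+3)\le700\,\delta^{3/2}+\tfrac29<\tfrac12 .$$

The number of nodes required is at most

$$2MW+2+\delta^{-1/2}\le60\,\delta^{3/4}M^{3/2}+2M+2+N^{1/3}\le0.56N+2+N^{1/3}\le N .$$

Proposition 9 gives $r_*\ge N^{2/3}\delta^{-1/2}/50$, which proves i).

*Lattice cables:* For $d\in\{2,3\}$ and $M\ge2W$, let $\mathcal H$ be the lattice graph on

$$\{v\in\mathbb Z_{\ge0}^d:\ v_1+\dots+v_{d-1}\le W,\ v_d\le M\},$$

with $p=0$ and $q=(0,\dots,0,M)$. Use the three-edge motif. Place $\mathcal H'$ as the mirror image of $\mathcal H$ under $v_1\mapsto-3-v_1$. Run the motif and the closing path parallel to the first axis, and the pendant path along the last axis. Then $\mathcal G$ is a subgraph of $\mathbb Z^d$.

We bound $\mathcal R$ with a random path, following Ref. [18]. Start at $p$ and make $W$ steps, each of which increases coordinate $i$ with probability proportional to $v_i+1$. After $j$ steps the position is uniform on the $s_j=\binom{j+d-1}{d-1}$ points of coordinate sum $j$. This follows by induction, because each point of the next level receives probability $(j+1)/((j+d)s_j)$.

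Next, go straight to the mirror image of the current point under $v_d\mapsto M-v_d$. Then follow the mirror image of the first part back to $q$. The crossing probabilities form a unit flow, and the three stages use disjoint sets of edges. The squared currents into level $j$ sum to at most $1/s_j$. The middle stage uses $s_W$ disjoint lines of length at most $M$. Hence

$$\mathcal R\le2\sum_{j=1}^W\frac1{s_j}+\frac M{s_W}.\tag{9}$$

*Cubic lattice:* Take $W=\lfloor N^{1/4}\rfloor-1$ and $M=W^2$. Then (9) gives $\mathcal R\le4$, so (8) holds with $K=4\delta$. The construction needs

$$(W+1)(W+2)(W^2+1)+4\le(W+1)^4\le N$$

nodes. Thus $r_*\ge W^2/2\ge\sqrt N/3$, which proves ii).

*Square lattice:* Take $W=\lfloor e^{1/(40\delta)}\rfloor-1$ and $M=2W$. Then (9) gives $\mathcal R\le2\ln(W+1)+2$, so $K(2\mathcal R+3)\le0.4+28\delta<\frac12$. The construction needs

$$2(W+1)(2W+1)+4\le4e^{1/(20\delta)}\le N$$

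nodes. Since $r_*$ is an integer, $r_*\ge W+1$. This proves iii) and completes the proof of Theorem 7. ∎

### D. The classical Kuramoto model and the model with inertia

For the classical Kuramoto model with equal positive couplings, the Jacobian is a negative multiple of the Laplacian with weights $\cos\Delta_l$. Lemma 1 therefore holds with these weights. Diagonalizing the Laplacian shows that it still holds if all nodes have the same positive inertia and the same positive damping. After doubling the phases in the motifs, the proof of Theorem 7 applies to both models without further change.

## VI. Discussion

The edge-wise condition of Ref. [2] can be improved by looking at neighborhoods, and Theorem 7 gives the range that such an improvement requires. On general graphs, certifying all states of margin $\delta$ takes a radius of order $\min\{N,N^{2/3}\delta^{-1/2}\}$. For margins below $N^{-2/3}$, this is proportional to the number of nodes. The lower bound does not depend on the form of the test. It covers phase conditions, gain conditions and any regrouping of nodes and edges, as long as each decision uses only the data in one ball.

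The obstruction is conductance over long distances. Theorem 4 shows that when little current can escape from any edge to distance $r$, the balls of radius $r$ nearly determine the global margin. The contrast between the square and cubic lattices thus has the same origin as Pólya's theorem on random walks.

These are worst-case statements, and the examples use nonidentical frequencies. Particular networks can need a much smaller radius, and on trees the edge-wise condition is already exact. The dependence on $\delta$ is sharp for general graphs, but we have not determined it on the lattices. Finally, the winding argument treats one scalar output per node. Whether comparable bounds hold for the vector-valued couplings allowed in Ref. [2] remains open.

## Appendix A: Covering lemma

**Lemma 10.** *Let $k_l=1$ on all edges and $r^3\ge27N$. There is a cover by $r$-local vectors with $\sum_jE(h^j)\le3^9N^2/r^3$.*

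*Proof.* We use a Vitali-type selection of balls. Put $\beta=27N/r^3\le1$. For each node $n$, let $\rho(n)$ be the largest integer $\rho\ge1$ with $|V_\rho(n)|\ge\beta\rho^3$. It exists because $\rho=1$ qualifies and every qualifying $\rho$ is at most $r/3$.

Go through the nodes in order of nonincreasing $\rho(n)$. Keep a node if its ball $V_{\rho(n)}(n)$ is disjoint from those already kept. Call the kept nodes $n_j$ and their radii $\rho_j$. Disjointness gives $\beta\sum_j\rho_j^3\le N$. By the ordering, every node lies in some $V_{2\rho_j}(n_j)$.

Fix $j$ and write $\rho=\rho_j$. Let $S_t$ be the set of nodes at distance exactly $t$ from $n_j$. For $2\rho\le t<3\rho$, put $\sigma_t=(|S_t|+|S_{t+1}|)/2$. Since the graph is simple, at most $\sigma_t^2$ edges join $S_t$ to $S_{t+1}$. The maximality of $\rho$ gives

$$\sum_t\sigma_t\le|V_{3\rho}(n_j)|<27\beta\rho^3 .$$

Let $h^j$ be a function of the distance from $n_j$ that equals $1$ up to distance $2\rho$ and $0$ from distance $3\rho$ on. Between $t$ and $t+1$, let it drop by an amount proportional to $\sigma_t^{-2}$. If some $\sigma_t$ vanishes, put the whole drop there, so that $E(h^j)=0$. Otherwise Jensen's inequality gives

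$$E(h^j)\le\Big(\sum_t\sigma_t^{-2}\Big)^{-1}\le\frac{(\sum_t\sigma_t)^2}{\rho^3}\le729\,\beta^2\rho^3 .$$

The $h^j$ are $r$-local and form a cover, and $\sum_jE(h^j)\le729\,\beta N=3^9N^2/r^3$. ∎

## Appendix B: Construction of the motifs

*Proof of Lemma 8.* Since $s^2\le2(s+t)^2+2t^2$, we have the series rule

$$-K_0s^2+K_1t^2\ge-2K_0(s+t)^2\qquad\text{if }0\le2K_0\le K_1.\tag{10}$$

*The path:* Choose $\alpha\in(0,\pi/2)$ with $\cos2\alpha=-\delta$, and give the four nodes the phases $0,\alpha/2,-\alpha/2,0$. The middle edge has weight $-\delta$, so $Q_{\mathcal F}$ takes a negative value. The outer edges have weight $\cos\alpha\ge\frac12+\delta$.

Let $s$ be the increment of $u$ along the middle edge and $t$ the sum of the increments along the outer edges. Then

$$Q_{\mathcal F}-\delta E_{\mathcal F}\ge-2\delta s^2+t^2/4 .$$

By (10), this gives (7) with $K=4\delta$.

*The twisted chain:* Let $\Lambda=\lfloor(8\delta)^{-1/2}\rfloor$, so that $\Lambda\ge11$ and $\Lambda\ge0.3\,\delta^{-1/2}$. Take nodes $0,\dots,\Lambda$, connect first and second neighbors, and set $x_j=j\alpha/2$ with $\alpha$ chosen below. In terms of the increments $f_j=u_j-u_{j-1}$, the chain has

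$$Q=\cos\alpha\sum_{j=1}^{\Lambda}f_j^2+\cos2\alpha\sum_{j=1}^{\Lambda-1}(f_j+f_{j+1})^2 .$$

The form $E$ is the same expression with both cosines replaced by $1$.

The second sum has the eigenvectors $\sin(\pi\nu(j-\frac12)/\Lambda)$ and the eigenvalues $\lambda_\nu=2+2\cos(\pi\nu/\Lambda)$, for $\nu=1,\dots,\Lambda$. In the corresponding orthonormal coordinates $\hat f_\nu$,

$$Q-\delta E=\sum_\nu q_\nu\hat f_\nu^2,\qquad q_\nu=\cos\alpha-\delta+(\cos2\alpha-\delta)\lambda_\nu .$$

The function $\cos\alpha+\lambda_1\cos2\alpha$ is positive at $\pi/4$ and at most $-\frac12$ at $\pi/3$. Choose $\alpha\in(\pi/4,\pi/3)$ where it equals $-\delta$. Then $Q$ is negative on the first mode, $q_1\ge-6\delta$, and $-\cos2\alpha\ge\frac18$. Furthermore,

$$\lambda_1-\lambda_2=4\sin\frac{3\pi}{2\Lambda}\sin\frac{\pi}{2\Lambda}\ge\frac{12}{\Lambda^2}\ge96\,\delta .$$

For $\nu\ge2$ it follows that $q_\nu\ge q_1+(\lambda_1-\lambda_2)/8\ge6\delta$.

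The total increment is $s=u_\Lambda-u_0=\sum_\nu b_\nu\hat f_\nu$, where the $b_\nu$ are the coordinates of the all-ones vector. They satisfy

$$\sum_\nu b_\nu^2=\Lambda,\qquad b_1^2=\frac{2}{\Lambda\sin^2(\pi/2\Lambda)}\ge\frac{8\Lambda}{\pi^2}\ge\frac{4\Lambda}5 .$$

Solving for $\hat f_1$ and applying the Cauchy–Schwarz inequality gives

$$\hat f_1^2\le\frac{5s^2}{2\Lambda}+\frac12\sum_{\nu\ge2}\hat f_\nu^2 .$$

Hence $Q-\delta E\ge-15\delta s^2/\Lambda$ on the chain.

Finally, attach to node $\Lambda$ a path of eight edges along which the phase returns to $0$ modulo $2\pi$, in equal steps of size at most $\pi/8$. The terminals are node $0$ and the free end of this path. The new edges have weight at least $\cos(\pi/4)\ge\frac12+\delta$. They add at least $t^2/16$ to $Q-\delta E$, where $t$ is the total increment along the path.

By (10), inequality (7) holds with $K=30\delta/\Lambda\le100\,\delta^{3/2}$. The first mode, extended by a constant along the path, still has $Q_{\mathcal F}<0$. The motif has $\Lambda+9\le\delta^{-1/2}$ nodes. ∎
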